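# The Price of Discounting in Random Markov Decision Processes: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that discounts by $\gamma$ is said to have horizon $H=1/(1-\gamma)$. We determine how much long-run reward it gives up in a deterministic MDP with independent random rewards. On a tree, every $\gamma$-optimal policy loses $(c_*/3+o(1))H^{-2/3}$ per step, where $c_*$ is explicit and involves the first zero of the Airy function. We also find the regret of planning with one discount factor and evaluating with another. In contrast, the best policy that sees only $L$ steps ahead loses $(1+o(1))\log L/(2\theta L)$, for an explicit $\theta$. Exact discounted planning at horizon $H$ is therefore worth a lookahead of only order $H^{2/3}\log H$. In a random MDP with $N$ states and no exceptionally rewarding cycle, the two-thirds law persists up to horizons of order $\log^3N$, and no further.

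## 1 Introduction

How much is lost by a discount factor that is too small? Does an agent with horizon $1/(1-\gamma)$ really behave like one that looks that far ahead? Denis [10] calls $\gamma$ *myopic* when it lies below the threshold of Blackwell optimality. He constructs *distracting* MDPs, in which a small nearby reward keeps a myopic agent from a large distant one. That leaves open what myopia costs when nobody has designed the distraction. We answer this question for deterministic MDPs with independent random rewards, including sparse rewards. For a fixed finite MDP the loss is $O(1-\gamma)$. For a large random MDP we show that it has order $(1-\gamma)^{2/3}$, and we find the constant. We then determine the least loss attainable with bounded lookahead, again with its constant, and find it polynomially smaller. So almost all of the loss comes from the way discounting weighs rewards that the agent can already see.

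## 2 Background

### 2.1 Random Markov Decision Processes

Every state has $b\ge2$ actions, and transitions are deterministic. The rewards of the state-action pairs are drawn once, independently, from a law $\nu$ on $[0,1]$. We use two state spaces.

- In the **tree** $\mathcal M_\infty$, different action sequences from the root lead to different states.
- In $\mathcal M_N$ there are $N$ states. The successor of each state-action pair is drawn once, uniformly and independently.

Let $r_{\max}$ be the top of the support of $\nu$. We assume throughout that
$$b\,\nu(\{r_{\max}\})<1.$$
This covers every atomless law, and sparse rewards that equal $1$ with probability $p\in(0,1/b)$ and $0$ otherwise.

### 2.2 Notation

We write $H=1/(1-\gamma)$. The $\gamma$-discounted value of a policy $\pi$ is $V^\pi_\gamma$, and the optimal value is $V^*_\gamma$. The symbol $\pi_\gamma$ denotes any deterministic stationary policy that is $\gamma$-optimal at every state. Ties may be broken arbitrarily.

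Let $\Lambda(t)=\log(b\,\mathbb Ee^{tr})$ with $r\sim\nu$. On $[0,\infty)$, the function $t\Lambda'(t)-\Lambda(t)$ increases strictly from $-\log b$ to $-\log(b\nu(\{r_{\max}\}))\in(0,\infty]$. Let $\theta$ be its zero, and put
$$\rho^*=\Lambda'(\theta),\qquad c_*=\alpha\left(\frac{\Lambda''(\theta)}{2\theta}\right)^{1/3}.$$
Here $-\alpha=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$, which satisfies $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$.

### 2.3 Optimality in MDPs

The *gain* of a policy is its long-run reward per step. When the running averages might not converge, a bound on the gain means a bound on all their limit points. It is classical that the optimal gain on the tree is $\rho^*$ almost surely [24].

A policy is *Blackwell optimal* if it is $\gamma$-optimal for all $\gamma$ in some interval $[\gamma^*,1)$. In a finite MDP such a policy exists and maximizes the gain [7]. We take $\gamma^*$ as small as possible and, following [10], call $\gamma<\gamma^*$ myopic.

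## 3 Motivation for a Two-Thirds Law

This section is heuristic and is not used in the proofs.

A path with nearly optimal gain must accept stretches of poor reward in order to reach good ones. Suppose its cumulative reward may fall behind a straight line by at most $w$. This restriction discards paths, and lowers the attainable gain by about $C_1/w^2$, as in the cutoff effect of Brunet and Derrida [9]. A fully patient agent would let $w$ grow without bound.

A discounting agent also charges itself interest on deferred reward, at about $C_2w/H$ per step. It therefore minimizes
$$\frac{C_1}{w^2}+\frac{C_2w}{H}.$$
The minimum occurs at $w\asymp H^{1/3}$ and has order $H^{-2/3}$. At the minimum the first term is one third of the total. Only that term is a loss of gain, since deferred reward is eventually collected.

## 4 Gain and Regret under a Myopic $\gamma$

Our main result confirms both the exponent and the factor one third.

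**Theorem 1 (Two-thirds law).** *For every $\delta>0$ and every sufficiently large $H$, the following holds almost surely in $\mathcal M_\infty$. From every state, every $\gamma$-optimal policy has gain within $\delta H^{-2/3}$ of*
$$\rho^*-\frac{c_*}{3}H^{-2/3}.$$

For small $\delta$, the ranges for $H$ and $2H$ are disjoint. Hence the tree almost surely has no Blackwell optimal policy.

The Blackwell regret of [10] evaluates $\pi_\gamma$ at a more patient discount factor. The next result computes the regret for any fixed ratio of the two horizons.

**Theorem 2.** *Fix $\kappa>0$ and let $\gamma'=1-\kappa/H$. At the root of $\mathcal M_\infty$,*
$$(1-\gamma')V^{\pi_\gamma}_{\gamma'}=\rho^*-c_*H^{-2/3}\left(\frac{1+2\kappa}{3}+o(1)\right),$$
$$(1-\gamma')\left(V^*_{\gamma'}-V^{\pi_\gamma}_{\gamma'}\right)=c_*H^{-2/3}\left(\frac{1+2\kappa}{3}-\kappa^{2/3}+o(1)\right).$$
*The error terms tend to zero in probability as $H\to\infty$, uniformly over the choice of $\pi_\gamma$.*

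At $\kappa=1$, the agent's own normalized value falls short of $\rho^*$ by three times its actual loss of gain.

### 4.1 Policy Gaps along the Optimal Trajectory

The *policy gap* at a state is the least change in value there among policies that act differently there [10]. For $\pi_\gamma$ on a tree, it is the difference between the best and second-best action values.

**Proposition 3.** *At the root of $\mathcal M_\infty$, the policy gap of $\pi_\gamma$ is $o(H^{1/3})$ in probability. However, for every $\delta>0$ and all large $H$, its long-run average along the trajectory of any $\pi_\gamma$ is almost surely within $\delta H^{1/3}$ of $\frac23c_*H^{1/3}$.*

Large policy gaps on the visited states are thus no evidence that $\gamma$ is large enough.

## 5 Discounting versus Lookahead

The policy $\pi_\gamma$ is computed from the entire tree. We compare it with policies that have much less information. A policy has *lookahead $L$* if its action at time $t$ depends only on the rewards in the first $t+L$ levels of the tree and on independent randomness. This includes every agent that sees $L$ steps from its current state and remembers what it has seen.

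**Theorem 4 (Optimal lookahead).** *For every $\delta>0$ and every sufficiently large $L$:*

1. *Every policy with lookahead $L$ almost surely has gain at most $\rho^*-(1-\delta)\dfrac{\log L}{2\theta L}$.*
2. *Some policy that sees only $L$ steps from its current state almost surely has gain at least $\rho^*-(1+\delta)\dfrac{\log L}{2\theta L}$.*

The policy in part 2 fixes a target slightly below $\rho^*$. It finds the shortest visible path whose mean reward meets the target, follows it, and repeats. Equating the losses in Theorems 1 and 4 gives the following.

**Corollary 5.** *In $\mathcal M_\infty$, the smallest lookahead that can match the gain of $\pi_\gamma$ is*
$$(1+o(1))\,\frac{H^{2/3}\log H}{\theta c_*}.$$

## 6 Difficulty in Selecting $\gamma$ in Finite Random MDPs

A finite MDP may contain a cycle better than anything the tree can sustain, such as a self-loop with a high reward. Call a simple cycle *rich* if its mean reward is at least $\rho^*$. Let $\mathcal G_N$ be the event that $\mathcal M_N$ has no rich cycle.

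**Theorem 6.** *With $r_1,r_2,\ldots$ independent of law $\nu$,*
$$\lim_{N\to\infty}\mathbb P(\mathcal G_N)=\exp\left(-\sum_{n\ge1}\frac{b^n}{n}\,\mathbb P(r_1+\dots+r_n\ge n\rho^*)\right)>0.$$
*Conditionally on $\mathcal G_N$, each of the following has probability tending to one.*

1. *Fix $\delta>0$, and let $H=H_N$ satisfy $H/(\log\log N)^3\to\infty$ and $H/\log^3N\to0$. From every state, every $\gamma$-optimal policy has gain within $\delta H^{-2/3}$ of $\rho^*-\frac{c_*}{3}H^{-2/3}$.*
2. *No policy has gain above $\rho^*-c/\log^2N$, where $c=c(b,\nu)>0$.*

By part 2, the law in part 1 fails when $H/\log^3N\to\infty$. Applying part 1 to both $H$ and $2H$ gives the following.

**Corollary 7.** *In the setting of part 1, with conditional probability tending to one, no $\gamma$-optimal policy is gain optimal from any state. In particular, $\gamma$ is myopic.*

All finite distances in $\mathcal M_N$ are $O(\log N)$ with high probability [1]. In the distracting chain of [10] with fixed rewards, a horizon proportional to the diameter suffices for gain optimality. Here, horizons approaching the cube of the diameter still fail.

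## 7 Discussion and Related Work

Most bounds on the effect of discounting concern the worst case. Those of Petrik and Scherrer [23] and Jiang et al. [16] have order $1-\kappa$ in the normalization of Theorem 2, so they do not vanish as $H$ grows. Reductions from average reward to discounting bound the loss by a multiple of the bias span divided by $H$ [25]. Worst-case bounds on $\gamma^*$ appear in [14, 13, 4], and a smoothed analysis appears in [18]. None of these determines the loss on a typical large instance.

Trees with random costs were studied as search problems by Karp and Pearl [17] and Pemantle [22]. Their resource is the number of nodes examined, whereas Theorem 4 restricts when an action must be chosen. Discounted sums on such trees go back to Athreya [5].

The closest results concern branching processes whose variance decreases over time. Fang and Zeitouni [12] discovered a correction with exponent $1/3$ in the maximum. Maillard and Zeitouni [19] and Mallein [20] identified its Airy constant. The case $\kappa=1$ of Theorem 2 is the infinite-horizon form of their formula for an exponential profile, and that constant should be credited to them. Those results concern the maximum over $O(H)$ steps. They do not determine the gain, which depends only on times whose contribution to the discounted value is negligible. Our additional step is that optimality at *every* state imposes a barrier along the entire trajectory. A path count under this barrier then works at all times, and also on cycles.

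Repeatedly following the best path of length exactly $L$ loses about $3\log L/(2\theta L)$ per step, by Addario-Berry and Reed [2]. The improvement from $3/2$ to $1/2$ when the length may vary reflects a phenomenon found by Hu and Shi [15]. Our proof of Theorem 4(2) adapts a second-moment argument of Aïdékon and Shi [3]. To our knowledge, the matching bound for all lookahead policies is new.

Comparison functions for survival probabilities were used by Bérard and Gouéré [6]. The role of rich cycles and the scale $\log^{-2}N$ are due to Mathieu and Wilson [21] for complete graphs, with sharp results by Ding, Sun and Wilson [11]. The Poisson limit in Theorem 6 and its part 2 follow their ideas. Part 1 is the new statement.

Our results assume deterministic transitions and independent rewards, and they are asymptotic. We do not determine $\gamma^*$ in $\mathcal M_N$, the behaviour at $H\asymp\log^3N$, or the effect of noisy transitions.

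## 8 References

[1] Addario-Berry, L., Balle, B., Perarnau, G.: Diameter and stationary distribution of random $r$-out digraphs. Electron. J. Combin. 27 (2020)

[2] Addario-Berry, L., Reed, B.: Minima in branching random walks. Ann. Probab. 37 (2009)

[3] Aïdékon, E., Shi, Z.: The Seneta–Heyde scaling for the branching random walk. Ann. Probab. 42 (2014)

[4] Allamigeon, X., Gaubert, S., Grand-Clément, J., Katz, R.: Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295 (2026)

[5] Athreya, K.: Discounted branching random walks. Adv. Appl. Probab. 17 (1985)

[6] Bérard, J., Gouéré, J.-B.: Survival probability of the branching random walk killed below a linear boundary. Electron. J. Probab. 16 (2011)

[7] Blackwell, D.: Discrete dynamic programming. Ann. Math. Statist. 33 (1962)

[8] Bolthausen, E.: On a functional central limit theorem for random walks conditioned to stay positive. Ann. Probab. 4 (1976)

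[9] Brunet, É., Derrida, B.: Shift in the velocity of a front due to a cutoff. Phys. Rev. E 56 (1997)

[10] Denis, N.: Issues concerning realizability of Blackwell optimal policies in reinforcement learning. arXiv:1905.08293 (2019)

[11] Ding, J., Sun, N., Wilson, D.: Supercritical minimum mean-weight cycles. arXiv preprint (2015)

[12] Fang, M., Zeitouni, O.: Slowdown for time inhomogeneous branching Brownian motion. J. Stat. Phys. 149 (2012)

[13] Gaubert, S., Grand-Clément, J., Katz, R.: Thresholds for sensitive optimality and Blackwell optimality in stochastic games. arXiv:2506.18545 (2025)

[14] Grand-Clément, J., Petrik, M.: Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. In: NeurIPS (2023)

[15] Hu, Y., Shi, Z.: Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. Ann. Probab. 37 (2009)

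[16] Jiang, N., Kulesza, A., Singh, S., Lewis, R.: The dependence of effective planning horizon on model accuracy. In: AAMAS (2015)

[17] Karp, R., Pearl, J.: Searching for an optimal path in a tree with random costs. Artificial Intelligence 21 (1983)

[18] Loff, B., Skomra, M.: Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975 (2024)

[19] Maillard, P., Zeitouni, O.: Slowdown in branching Brownian motion with inhomogeneous variance. Ann. Inst. H. Poincaré Probab. Statist. 52 (2016)

[20] Mallein, B.: Maximal displacement of a branching random walk in time-inhomogeneous environment. Stochastic Process. Appl. 125 (2015)

[21] Mathieu, C., Wilson, D.: The min mean-weight cycle in a random network. Combin. Probab. Comput. 22 (2013)

[22] Pemantle, R.: Search cost for a nearly optimal path in a binary tree. Ann. Appl. Probab. 19 (2009)

[23] Petrik, M., Scherrer, B.: Biasing approximate dynamic programming with a lower discount factor. In: NIPS (2008)

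[24] Shi, Z.: Branching Random Walks. Lecture Notes in Mathematics 2151, Springer (2015)

[25] Wang, J., Wang, M., Yang, L.: Near sample-optimal reduction-based policy learning for average reward MDP. arXiv preprint (2022)

## 9 Appendix

### Preliminaries

Constants $c,C>0$ may depend on $b$, $\nu$ and fixed accuracy parameters. They do not depend on $H,L,N$ or $n$.

Give an edge with reward $r$ the *cost* $\xi=\theta(\rho^*-r)$, so that $|\xi|\le\theta$. By the choice of $\theta$, the measure $\hat{\mathbb P}(d\xi)=be^{-\xi}\mathbb P(d\xi)$ is a probability with mean zero and variance $\sigma^2=\theta^2\Lambda''(\theta)$. Under $\hat{\mathbb P}$, take independent costs and put $S_n=\xi_0+\dots+\xi_{n-1}$.

For a node $v$ of the tree, let $|v|$ be its depth and $S(v)$ the cost of the path to it. Changing measure gives the many-to-one formula
$$\mathbb E\sum_{|v|=n}f(\text{costs on the path to }v)=\hat{\mathbb E}\left[e^{S_n}f(\xi_0,\dots,\xi_{n-1})\right].\tag{1}$$
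Applied to first passages below $y$, it yields
$$\mathbb P(\exists v:S(v)\le y)\le e^y.\tag{2}$$

Let $m_n=\min_{0\le j\le n}S_j$. We use four standard estimates for centred walks with bounded steps; see [3, 24], and [8] for the last. For $x\ge0$, $y\in\mathbb R$ and $n\ge1$:

- (R1) $\hat{\mathbb P}(m_n\ge-x)\le C(1+x)n^{-1/2}$.
- (R2) $\hat{\mathbb P}(S_n\in[y,y+1])\le Cn^{-1/2}$.
- (R3) $\hat{\mathbb P}(m_n\ge0,\ S_n\in[x,x+1])\le C(1+x)n^{-3/2}$.
- (R4) $\hat{\mathbb P}(m_n\ge0,\ S_n\in[\sqrt n,2\sqrt n])\ge cn^{-1/2}$ for large $n$.

Define
$$\ell=(\sigma^2H/2)^{1/3},\qquad \tau=\frac\ell H=\frac{\sigma^2}{2\ell^2},\qquad\text{so that}\qquad\frac{\alpha\tau}{\theta}=c_*H^{-2/3}.$$
Let $W(v)=\theta(\rho^*H-V^*_\gamma(v))$ be the least discounted cost from $v$, and write $W$ for its value at the root. Then $|W(v)|\le\theta H$.

We need one expansion. Let $F$ be smooth, with $F$, $(1+|z|)F'$, $(1+|z|)F''$ and $F'''$ bounded. Let $|x|\le\theta H$ and $z=x/\ell$, and let $Y$ be either $\gamma x+\xi$ or $(x-\xi)/\gamma$. In both cases $Y-x=\pm\xi+O((1+|x|)/H)$, which is bounded. Since $H\asymp\ell^3$, Taylor's formula gives, for fixed $\beta$ and uniformly in $x$,
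$$\hat{\mathbb E}\left[e^{\beta Y/H}F(Y/\ell)\right]=e^{\beta\tau z}\left(F(z)+\tau F''(z)+O(\ell^{-3})\right).\tag{3}$$

**Lemma 8.** *Fix $\beta\in[\frac12,\frac32]$, $A>0$ and $\varepsilon>0$. There is a function $F:\mathbb R\to[c,C]$ such that, for large $H$, all $x\in[-\theta H,A\ell]$ and both choices of $Y$,*
$$\hat{\mathbb E}\left[e^{\beta Y/H}F(Y/\ell)\right]\le e^{\tau(\beta A-\alpha\beta^{2/3}+\varepsilon)}F(x/\ell).$$

*Proof.* Put $B=A+\varepsilon/4$ and $\mu=\beta B-\alpha\beta^{2/3}$. The function $G(z)=\mathrm{Ai}(\beta^{1/3}(B-z)-\alpha)$ is positive for $z<B$ and satisfies $G''+\beta zG=\mu G$. It decays rapidly, with its derivatives, as $z\to-\infty$.

Let $F=G+\eta$ on $(-\infty,A]$. Extend it smoothly so that it is positive everywhere and constant for large $z$. For $z\le A$,
$$F''+\beta zF=\mu F+\eta(\beta z-\mu).$$
The last term is positive only within a compact interval on which $G$ is bounded away from zero. So for small $\eta>0$, we have $F''/F+\beta z\le\mu+\varepsilon/4$ on $(-\infty,A]$. Now use (3), $\inf F>0$ and $1+u\le e^u$. ∎

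To construct cheap paths, give the root a *budget* $x_0$. A node with budget $x$ passes the budget $(x-\xi)/\gamma$ along an edge of cost $\xi$. On any path,
$$\sum_{t<n}\gamma^t\xi_t=x_0-\gamma^nx_n.\tag{4}$$

**Lemma 9.** *For $\varepsilon\in(0,1)$ there is $R>0$ with the following property for large $H$. Start with budget $\alpha\ell$, and kill every node whose budget lies outside $[-R\ell,(\alpha+2\varepsilon)\ell]$. Then an infinite path survives with probability at least $e^{-3\varepsilon\ell}$.*

*Proof.* Put $B=\alpha+2\varepsilon$ and $G(z)=\mathrm{Ai}(\varepsilon-z)+\eta(e^z-1)$. Then
$$G''+zG=\varepsilon G+\eta\left((1-\varepsilon)e^z+\varepsilon+z(e^z-1)\right)\ge\varepsilon G+\eta\varepsilon.$$
Since $\mathrm{Ai}(-\alpha-\varepsilon)<0$, we can choose $\eta>0$ with $G(B)<0$, and then $R$ with $G(-R)<0$. Note that $G(\alpha)>0$.

Let $F=\max(G,0)\mathbf 1_{[-R,B]}$. Then $F\ge G$ on a neighbourhood of $[-R,B]$. Take $Y=(x-\xi)/\gamma$, and apply (3) to $G$ on that bounded neighbourhood. For large $H$ the term $\tau\eta\varepsilon$ absorbs the error, so
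$$\hat{\mathbb E}\left[e^{Y/H}F(Y/\ell)\right]\ge(1+\varepsilon\tau)F(x/\ell).$$
This holds for all $x$, being trivial where $F(x/\ell)=0$.

Set $f(x)=\ell^{-3}e^{x-B\ell}F(x/\ell)$. Since $\xi+Y=x+Y/H$,
$$b\,\mathbb Ef(Y)=\hat{\mathbb E}[e^\xi f(Y)]\ge(1+\varepsilon\tau)f(x).$$
Let $p_n(x)$ be the probability of surviving $n$ generations from budget $x$. Then $p_0\ge f$. If $p_n\ge f$, then for $x\in[-R\ell,B\ell]$,
$$p_{n+1}(x)=1-(1-\mathbb Ep_n(Y))^b\ge1-e^{-(1+\varepsilon\tau)f(x)}\ge f(x),$$
because $\sup f=O(\ell^{-3})=o(\tau)$. By König's lemma, an infinite path survives with probability at least $f(\alpha\ell)\ge e^{-3\varepsilon\ell}$. ∎

**Lemma 10.** *For $\varepsilon\in(0,1)$ and large $H$,*
$$\mathbb P(|W-\alpha\ell|>\varepsilon\ell)\le e^{-c\ell},\qquad\mathbb Ee^{-W}\le e^{-(\alpha-\varepsilon)\ell}.$$

*Proof.* By Lemma 9 and (4), $\mathbb P(W\le\alpha\ell)\ge e^{-3\varepsilon'\ell}$ for any fixed $\varepsilon'\in(0,1)$. Apply this independently at all nodes of depth $k=\lceil4\varepsilon'\ell/\log b\rceil$. We get
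$$\mathbb P(W>\alpha\ell+\theta k)\le\exp(-e^{\varepsilon'\ell}).$$
Taking $\varepsilon'$ small proves the upper tail bound.

For the lower tail, put $A=\alpha-\varepsilon/2$. Take $F$ from Lemma 8 with $\beta=1$ and accuracy $\varepsilon/4$. Let $u(x)=\mathbb P(W\le x)$ and
$$M=\sup_x\frac{u(x)}{e^{x-A\ell}F(x/\ell)}.$$
The ratio vanishes for $x<-\theta H$ and is at most $1/\inf F$ for $x>A\ell$. In particular, $M<\infty$. For the remaining $x$, a union bound over the first action gives, with $Y=(x-\xi)/\gamma$,
$$u(x)\le\hat{\mathbb E}[e^\xi u(Y)]\le Me^{x-A\ell}\,\hat{\mathbb E}\left[e^{Y/H}F(Y/\ell)\right]\le Me^{-\varepsilon\tau/4}e^{x-A\ell}F(x/\ell).$$
Hence $M\le1/\inf F$, and $u(x)\le Ce^{x-A\ell}$. This proves the lower tail bound. It also gives $\mathbb Ee^{-W}=\int e^{-x}u(x)\,dx\le CHe^{-A\ell}$. ∎

**Lemma 11.** *Fix $\beta\in[\frac12,\frac32]$ and $\varepsilon\in(0,1)$. Let $h=h_H:\mathbb R\to[0,1]$ satisfy $\sup_{x>(\alpha+\varepsilon)\ell}h(x)\to0$ as $H\to\infty$. Fix $|X_0|\le\theta H$ and let $X_{j+1}=\gamma X_j+\xi_j$. For large $H$, uniformly in $X_0$ and $n$,*
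$$\hat{\mathbb E}\prod_{j=1}^nh(X_j)e^{\beta X_j/H}\le C\exp\left\{n\tau\left(\frac{\alpha(\beta-1)}3+(\beta-1)^2+4\varepsilon\right)\right\}.$$

*Proof.* The chain stays in $[-\theta H,\theta H]$. Take $F$ from Lemma 8 with $A=\alpha+2\varepsilon$. We claim that
$$\hat{\mathbb E}\left[h(X_1)e^{\beta X_1/H}F(X_1/\ell)\right]\le e^{\tau(\alpha(\beta-\beta^{2/3})+4\varepsilon)}F(X_0/\ell).$$
For $X_0\le A\ell$ this follows from Lemma 8. Otherwise $X_1>(\alpha+\varepsilon)\ell$, so the left side is uniformly $o(1)$, while the right side is bounded away from zero.

Iterate the claim and use $c\le F\le C$. Finally, Taylor's formula gives $\alpha(\beta-\beta^{2/3})\le\alpha(\beta-1)/3+(\beta-1)^2$ on $[\frac12,\frac32]$. ∎

### Proof of Theorem 1

Fix $\delta\in(0,1)$ and put $\varepsilon=\delta^2/48$. For a node $v$ of depth $n$ with path costs $\xi_0,\dots,\xi_{n-1}$, define
$$W_n=W(v),\qquad W_t=\xi_t+\gamma W_{t+1}\quad(t<n),\qquad U_n=\frac1H\sum_{t<n}W_t.$$
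Summing the recursion gives
$$S(v)=U_n+\gamma(W_0-W_n).\tag{5}$$

Let $Q_t$ be the least discounted cost from the ancestor of $v$ at depth $t$, among paths whose first action does not lead towards $v$. Each $Q_t$ is distributed as the minimum $Q$ of $b-1$ independent copies of $\xi+\gamma W$. The variables $Q_0,\dots,Q_{n-1}$, the path costs and $W(v)$ are mutually independent, since they depend on disjoint sets of edges.

Let $\mathcal O_n$ be the set of nodes of depth $n$ that lie on some $\gamma$-optimal path from the root. If $v\in\mathcal O_n$, then each $W_t$ is the optimal cost at the corresponding ancestor. In particular, $W_t\le Q_t$ for all $t<n$. Given the path costs and $W(v)$, this last event has probability $\prod_{t<n}h(W_t)$, where $h(x)=\mathbb P(Q\ge x)$. By Lemma 10, $h$ satisfies the hypothesis of Lemma 11.

Apply (1) and (5), and then Lemma 11 to the reversed sequence $X_j=W_{n-j}$. For $\beta=1\pm\delta/2$,
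$$
\begin{aligned}
\mathbb E\sum_{v\in\mathcal O_n}e^{(\beta-1)U_n-\gamma W_0}
&\le\hat{\mathbb E}\left[e^{-\gamma W_n}\prod_{t<n}h(W_t)e^{\beta W_t/H}\right]\\
&\le Ce^{-(\alpha-\varepsilon)\ell}\exp\left\{n\tau\left(\frac{\alpha(\beta-1)}3+\frac{\delta^2}4+4\varepsilon\right)\right\}.
\end{aligned}\tag{6}
$$
Only the path costs are tilted here. The variable $W_n$ retains the law of $W$, and we used Lemma 10 together with $|\gamma W-W|\le\theta$.

Let $E_n$ be the event that some $v\in\mathcal O_n$ has $|U_n-n\tau\alpha/3|>\delta(n\tau+\ell)$. Markov's inequality in (6), with both signs, gives for $w\ge0$
$$\mathbb P(E_n,\ W\le w)\le C\exp\left\{w-(\alpha-\varepsilon)\ell-\frac{\delta^2\ell}2-\frac{\delta^2n\tau}8\right\}.\tag{7}$$

Take $w=\theta H$, so that the condition on $W$ always holds. The bound is summable in $n$, so almost surely only finitely many $E_n$ occur. By (5), along every optimal path all limit points of $S(v)/|v|$ lie within $\delta\tau$ of $\alpha\tau/3$.

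The mean reward on the path is $\rho^*-S(v)/(\theta|v|)$. After rescaling $\delta$, this proves the theorem at the root. The same argument applies at each of the countably many states. ∎

### Proof of Theorem 2

Take $w=(\alpha+\varepsilon)\ell$ in (7). The sum over $n$ is at most $C\tau^{-1}e^{-c\ell}$. With Lemma 10, it follows that with probability tending to one, every optimal path satisfies
$$|W_0-\alpha\ell|\le\delta\ell,\qquad|U_n-n\tau\alpha/3|\le\delta(n\tau+\ell)\quad\text{for all }n.$$
Summation by parts then gives
$$\sum_{t\ge0}\gamma'^tW_t=\kappa\sum_{n\ge1}\gamma'^{\,n-1}U_n=\frac{H\ell}\kappa\left(\frac\alpha3+O(\delta)\right),$$
where the implied constant may depend on $\kappa$. Since $\xi_t=W_t-\gamma W_{t+1}$,
$$\sum_{t\ge0}\gamma'^t\xi_t=\frac\gamma{\gamma'}W_0+\frac{\gamma'-\gamma}{\gamma'}\sum_{t\ge0}\gamma'^tW_t.$$
Multiplying by $1-\gamma'=\kappa/H$ gives $\alpha\tau\left(\kappa+(1-\kappa)/3+O(\delta)+o(1)\right)$. As $\delta$ is arbitrary, this is the first formula.

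Lemma 10 at horizon $H/\kappa$ gives $(1-\gamma')V^*_{\gamma'}=\rho^*-c_*H^{-2/3}(\kappa^{2/3}+o(1))$. Subtraction yields the second formula. ∎

### Proof of Proposition 3

Along an optimal path, the policy gap at time $t$ is $(Q_t-W_t)/\theta$. At the root, every action has optimal cost $\alpha\ell+o(\ell)$ in probability, by Lemma 10. This proves the first claim.

Put $\Delta_t=|Q_t-\alpha\ell|/H$, and define $\Delta$ from $Q$ in the same way. These variables are bounded, and Lemma 10 gives $\mathbb Ee^\Delta=1+o(\tau)$. For any fixed $\varepsilon\in(0,1)$, the function
$$h(x)=\mathbb E[e^\Delta;Q\ge x]/\mathbb Ee^\Delta$$
satisfies the hypothesis of Lemma 11. Repeating (6) with this $h$ and $\beta=1$ gives, for large $H$,
$$\mathbb E\sum_{v\in\mathcal O_n}\exp\Big(\sum_{t<n}\Delta_t\Big)\le Ce^{2\theta H}e^{5\varepsilon n\tau}.$$
By Markov's inequality and Borel–Cantelli, the long-run average of $|Q_t-\alpha\ell|$ is at most $6\varepsilon\ell$ on every optimal path. The proof of Theorem 1 shows that the average of $W_t$ is $(\alpha/3+o(1))\ell$. Since $\alpha\ell/\theta=c_*H^{1/3}$, the claim follows. ∎

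### Proof of Theorem 4

**Part 1.** Let $Z=\sum_{|v|=L}e^{-S(v)}$. We first prove that
$$\mathbb P(Z>e^{-x})\le k_Le^x\quad\text{for all }x\in\mathbb R,\qquad\text{where }k_L=\frac{C\log L}{\sqrt L}.\tag{8}$$

For every $y$, we have $\hat{\mathbb P}(m_L\in[y,y+1])\le C/\sqrt L$. To see this, suppose first that the minimum is attained by time $\lfloor L/2\rfloor$. After first reaching $(-\infty,y+1]$, the walk must then drop by at most $1$ during the next $\lfloor L/2\rfloor$ steps, and (R1) applies. Otherwise $m_L$ equals the minimum over the second half. That minimum is $S_{\lfloor L/2\rfloor}$ plus an independent variable, and (R2) applies.

Write $Z=Z_0+Z_1+Z_2$, according to whether the minimum of $S$ along the path to $v$ lies in
$$(-\infty,x-\log L],\qquad(x-\log L,x+2\log L],\qquad\text{or}\qquad(x+2\log L,\infty).$$
By (2), $\mathbb P(Z_0>0)\le e^x/L$. By (1) and the preceding paragraph, $\mathbb EZ_1\le C\log L/\sqrt L$. For $Z_2$, group pairs of nodes by their last common ancestor $w$. The conditional expected contribution of $w$ to $Z_2^2$ is at most $e^{-2S(w)}$. Hence
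$$\mathbb EZ_2^2\le\sum_{j=0}^L\hat{\mathbb E}\left[e^{-S_j};S_j>x+2\log L\right]\le\frac{L+1}{L^2}e^{-x}.$$
Markov's inequality for $Z_1$ and $Z_2^2$ proves (8).

Now let $s_t$ be the trajectory of a policy with lookahead $L$. Let $\mathcal F_n$ be generated by the first $n$ levels of rewards and the policy's randomness. Let $D_j$ be the set of descendants of $s_{jL}$ at depth $(j+1)L$, and put
$$\Phi_j=\sum_{v\in D_j}e^{-S(v)}.$$
Both $D_j$ and $\Phi_j$ are $\mathcal F_{(j+1)L}$-measurable.

The state $s_{(j+1)L}$ belongs to $D_j$. Therefore $\Phi_{j+1}\le\max_{v\in D_j}e^{-S(v)}Z(v)$, where each $Z(v)$ is a copy of $Z$ independent of $\mathcal F_{(j+1)L}$. By (8), for $y>0$,
$$\mathbb P\left(\Phi_{j+1}>y\Phi_j\mid\mathcal F_{(j+1)L}\right)\le\sum_{v\in D_j}\frac{k_Le^{-S(v)}}{y\Phi_j}=\frac{k_L}y.$$
So the conditional mean of $\log(\Phi_{j+1}/\Phi_j)$ is at most $1+\log k_L$.

For fixed $L$, these increments are bounded, and so is $\log\Phi_j+S(s_{jL})$. The strong law for bounded martingale differences gives, almost surely,
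$$\liminf_{t\to\infty}\frac{S(s_t)}t\ge\frac{-1-\log k_L}L=\frac{\frac12\log L-\log\log L-C}L.$$

**Part 2.** Fix $\varepsilon\in(0,1/6)$. Put $n_0=\lceil(1-2\varepsilon)L\rceil$, $n_1=\lfloor(1-\varepsilon)L\rfloor$ and $y=\frac12\log L$. Call a node $v$ *good* if its path satisfies the following conditions:

- $m_{n_0}\ge0$ and $S_{n_0}\in[\sqrt{n_0},2\sqrt{n_0}]$;
- $|v|$ is the first time after $n_0$ at which $S\le y$, and $|v|\le n_1$.

Let $J$ be the number of good nodes. For large $L$, a good node has $S(v)\in[y-\theta,y]$. So (1), (R1), (R4) and the central limit theorem give $c\le\mathbb EJ\le C$.

Let $g(w)$ be the expected number of good strict descendants of $w$, given the path to $w$. No good node descends from another. Grouping pairs by their last common ancestor therefore gives
$$\mathbb EJ^2\le\mathbb EJ+\mathbb E\sum_wg(w)^2.$$

At depth $j<n_0$, (1) and (R1) give
$$g(w)\le Ce^{y-S_j}(1+S_j)(n_0-j)^{-1/2}\mathbf 1_{\{m_j\ge0\}}.$$
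By (1) and (R3), these depths contribute at most
$$CL\sum_{j<n_0}(j+1)^{-3/2}(n_0-j)^{-1}\le C.$$

At depth $j\ge n_0$, we have $g(w)\le e^{y-S_j}$. Moreover, $g(w)=0$ unless $m_{n_0}\ge0$ and the path stays above $y$ from time $n_0$ to time $j$. These depths contribute at most
$$e^y\,\hat{\mathbb P}(m_{n_0}\ge0)\,\sup_{x>y}\hat{\mathbb E}_x\sum_{j<T}e^{y-S_j},$$
where the walk under $\hat{\mathbb E}_x$ starts at $x$, and $T$ is its first time at or below $y$. From any point of $(y+i,y+i+1]$, (R1) shows that $T$ occurs within $C(i+2)^2$ steps with probability at least $1/2$. The expected number of visits to that interval before $T$ is thus $O((i+2)^2)$. So the supremum is bounded, and (R1) bounds the whole expression by $C$.

It follows that $\mathbb P(J>0)\ge(\mathbb EJ)^2/\mathbb EJ^2\ge c$. Apply this independently below all nodes of depth $k=\lceil2\log_b\log L\rceil$. For large $L$, except with probability $L^{-3}$, there is a node $v$ with $n_0\le|v|\le L$ and
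$$S(v)\le y+\theta k\le\omega|v|,\qquad\text{where }\omega=\left(\tfrac12+3\varepsilon\right)\frac{\log L}L.$$

The policy walks to a shallowest node with $1\le|v|\le L$ and $S(v)\le\omega|v|$, breaking ties in a fixed order. If there is none, it takes a fixed action $L$ times. It then starts again with its current state as root.

The depth of the chosen node is a stopping time for the levels of the tree, and the node is determined by the levels up to that depth. The subtree below it is therefore fresh, and successive blocks are independent and identically distributed. By the law of large numbers, the long-run cost per step is at most $\omega+\theta L\cdot L^{-3}$. Taking $\varepsilon$ small completes the proof. ∎

### Proof of Theorem 6

A simple cycle is regarded as a cyclic sequence of state-action pairs with distinct states. For any rotation-invariant property $P$ of its costs,
$$\mathbb E\,\#\{\text{simple cycles of length }n\text{ with }P\}\le\frac{b^n}n\mathbb P(P)=\frac1n\hat{\mathbb E}[e^{S_n};P].\tag{9}$$
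For fixed $n$ and $P$, the left side converges to the right side as $N\to\infty$.

**Rich cycles.** A cycle is rich exactly when $S_n\le0$. By (9) and (R2), the expected number of rich cycles of length $n$ is at most $Cn^{-3/2}$.

For finitely many fixed lengths, the counts converge to independent Poisson variables by the method of factorial moments. Indeed, disjoint cycles give the product terms. A union of overlapping distinct cycles has more edges than states, so it contributes $O(1/N)$. The summable bound controls all longer cycles. This proves the formula for $\lim\mathbb P(\mathcal G_N)$ and its positivity. In particular, events of probability $o(1)$ remain so after conditioning on $\mathcal G_N$.

**Part 1, Step 1: a bound at every state.** We show that for every $\varepsilon>0$,
$$\mathbb P\left(\max_sW(s)\le(\alpha+\varepsilon)\ell\right)\to1.\tag{10}$$
The hypotheses on $H$ say that $\ell/\log\log N\to\infty$ and $\ell=o(\log N)$.

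Apply Lemma 9 with a small $\varepsilon'$, obtaining $R$, and fix a large constant $D$. A *trial* runs the killed budget process on the tree for $n=\lceil DH\rceil$ generations. A surviving path of length $j\le n$ has
$$S_j=\frac1H\sum_{t<j}x_t+\gamma(x_0-x_j)\le C\ell.$$
By (1), the expected number of edges examined is at most $e^{C'\ell}$. Abort the trial if it needs more than $2e^{(C'+3\varepsilon')\ell}$ edges. By Markov's inequality, it still finds a surviving path of length $n$ with probability at least $\frac12e^{-3\varepsilon'\ell}$.

Put $k=1+\lceil4\varepsilon'\ell/\log b\rceil$. Reveal the first $k$ levels, and run a trial at every node of depth $k$. There is a successful trial below *each* first action, except with probability
$$b\exp(-e^{\varepsilon'\ell}/2)=o(1/N).$$
The exploration examines at most $M=e^{O(\ell)}=N^{o(1)}$ edges.

Run the same exploration from a state $s$ of $\mathcal M_N$. Call an edge a *collision* if it leads to a state already seen. Below a collision, continue with independent dummy costs. The explored costs then have the same law as on the tree. The probability of two or more collisions is at most $(M(M+1)/N)^2=o(1/N)$. If there is at most one, then some first action has a collision-free explored subtree, because $b\ge2$. Its successful path exists in $\mathcal M_N$.

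A union bound and (4) show that, with probability tending to one, every state has a path of length $k+n$ with discounted cost at most $\theta k+\alpha\ell+e^{-D}R\ell$. Concatenating such paths gives
$$\max_sW(s)\le\frac{\theta k+\alpha\ell+e^{-D}R\ell}{1-e^{-D}}.$$
Choosing $\varepsilon'$ small and then $D$ large proves (10).

**Part 1, Step 2: counting cycles.** Fix $\delta\in(0,1)$ and put $\varepsilon=\delta^2/48$. For a cycle of length $n$, extend its costs periodically and set $W_t=\sum_{j\ge0}\gamma^j\xi_{t+j}$. Then $S_n=H^{-1}\sum_{t<n}W_t$. Call the cycle *bad* if
$$\max_tW_t\le(\alpha+\varepsilon)\ell,\qquad S_n>0,\qquad|S_n-n\tau\alpha/3|>\delta n\tau.$$

Every trajectory of $\pi_\gamma$ ends in a simple cycle on which the $W_t$ are the optimal costs. On $\mathcal G_N$ and the event in (10), that cycle satisfies the first two conditions. So it suffices to show that the expected number of bad cycles tends to zero. Fix a large $K$.

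Consider first lengths $n\le K/\tau$. A bad cycle has $0<S_n\le(\alpha+1)n\tau$. By (9), the expected number of length $n$ is at most
$$\frac{e^{(\alpha+1)K}}n\,\hat{\mathbb P}\left(0<S_n\le(\alpha+1)n\tau\right).$$
This tends to zero for each fixed $n$, and by (R2) it is at most $C_Kn^{-3/2}$. The sum over these lengths tends to zero by dominated convergence.

Now consider $n>K/\tau$. On a bad cycle the $W_t$ have positive mean and are at most $(\alpha+1)\ell$. So at least half of its rotations have $|W_0|\le(\alpha+1)\ell$. We may impose this condition in (9) at the cost of a factor $2$.

Round $W_0=W_n$ down to a multiple $X_0$ of $\varepsilon\ell$, which leaves $O(1/\varepsilon)$ possibilities. Put $X_j=\gamma X_{j-1}+\xi_{n-j}$. Then $0\le W_{n-j}-X_j\le\varepsilon\ell$, so
$$X_j\le(\alpha+\varepsilon)\ell,\qquad S_n\le\frac1H\sum_{j=1}^nX_j+\varepsilon n\tau.$$
For one of the two values $\beta=1\pm\delta/2$, a bad cycle satisfies
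$$e^{S_n}\le\exp\left\{\beta S_n-(\beta-1)n\tau\alpha/3-\delta^2n\tau/2\right\}.$$
Apply Lemma 11 with $h=\mathbf 1_{(-\infty,(\alpha+\varepsilon)\ell]}$, and sum over the possible values of $X_0$ and $\beta$. The expected number of bad cycles of length $n$ is at most
$$\frac Cn\exp\left\{n\tau\left(6\varepsilon-\delta^2/4\right)\right\}=\frac Cne^{-\delta^2n\tau/8},$$
with $C$ independent of $K$. The sum over $n>K/\tau$ is $O(1/K)$. Let $N\to\infty$ and then $K\to\infty$. After rescaling $\delta$, this proves part 1.

**Part 2.** Apply the first-passage count behind (2) at each of the $N$ states. Except with probability $1/N$, no path with distinct edges has cost at most $-2\log N$.

By (R1), we can choose $m=\lceil C\log^2N\rceil$ so that a tilted walk avoids a drop of $2\log N$ for $m$ steps with probability at most $e^{-2}$. Consider cycles of length $n$ that have no arc with such a drop and satisfy $0<S_n\le n/m$. By (9), their expected number is at most
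$$n^{-1}e^{n/m-2\lfloor n/m\rfloor}.$$
The sum over $n>Km$ is $O(1/K)$. The lengths $n\le Km$ contribute $o(1)$, by the dominated convergence argument of Step 2.

Thus, with conditional probability tending to one on $\mathcal G_N$, every simple cycle has mean cost above $1/m$. Any trajectory decomposes into simple cycles and a path of bounded length. Hence no policy has gain above $\rho^*-1/(\theta m)$. ∎
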